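# A Sharp Dimension Threshold for Alignment Algorithms on Curved Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Local tangent space alignment (LTSA) takes a dimension $d$ as input. When the dimension $p$ of the data is unknown or varies, it is run with $d>p$. We determine when this is harmless. For $N$ random samples from a generic isometric embedding of a $p$-dimensional domain, and neighborhoods of about $k$ points with $\log N\ll k\ll N^{2/(p+2)}$, LTSA with $d\ge p$ recovers the global coordinates if and only if $d<p(p+3)/2$. Below this threshold, sampling fluctuations create a spectral gap, whose order we find. At and above it, no fixed number of eigenvectors contains the coordinates. For manifolds with lower dimensional branches, we prove recovery when every branch is below its threshold, and we show that a single one-dimensional branch can collapse the whole embedding.

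## 1. INTRODUCTION

In nonlinear dimensionality reduction one observes points $x_j=f(\tau_j)\in\mathbb R^m$, where $f$ is an unknown isometric embedding of a domain in $\mathbb R^p$, and seeks the coordinates $\tau_j$. The LTSA method [16] keeps $d$ principal components of each small neighborhood and assembles them into an alignment matrix. The lowest eigenvectors of that matrix are the computed coordinates.

For $d=p$ and exact local coordinates, the null space of the alignment matrix consists of the affine functions of $\tau$, provided the neighborhoods overlap enough [13, 15]. Eigenvalue bounds are given in [6], and a perturbation analysis with convergence rates in [9]. Ting and Jordan [10] study the limiting differential operator and its boundary conditions. These works take the dimension as known.

Ye and Zhi [14] allow neighborhoods of dimension less than $d$. They prove that the null space is still correct. For two neighborhoods, they also show that it survives when the surplus coordinates of the lower dimensional one are replaced by sufficiently generic numbers. They conclude that one may simply use a larger $d$ [14, Remark 3.2], and they leave noisy data open. In contrast, Lin and Chen [7] observe numerically that the related Hessian eigenmaps can fail when $d>p$.

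On curved data the surplus coordinates are far from arbitrary. The small principal components follow the curvature of the manifold [1, 12], so adjacent neighborhoods make almost the same error. An exact null space calculation cannot decide the outcome, and a spectral gap has to be compared with the error caused by curvature. We know of no earlier result that does this for $d>p$.

We show that the outcome is governed by the osculating spaces of $f$. If $d$ is less than the dimension of the span of the first and second derivatives of $f$, then LTSA discards at least one curvature direction in every neighborhood. That direction fluctuates by $k^{-1/2}$ with the sample. We prove that these fluctuations penalize every nonaffine function, with no genericity or eigenvalue separation assumption. Once all curvature directions are kept, LTSA solves a different differential equation, and the true coordinates generically violate its boundary conditions. This gives the threshold $p(p+3)/2$. Thus a generic curve tolerates no surplus, a surface tolerates $d\le4$, and a ten-dimensional manifold tolerates $d\le64$.

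Section 2 states the algorithm and the main theorem. Section 3 determines the approximate null space and the spectral gap, allowing small noise. Section 4 proves failure from the threshold on. Section 5 treats mixed dimensions, Section 6 gives examples, and Section 7 concludes.

**NOTATION.** The vector of ones is $e$. A function of $\tau$ is identified with its vector of sample values. For a family indexed by the samples, $\|v\|^2=N^{-1}\sum_j|v_j|^2$. Polynomials are measured by a fixed norm on their coefficients. For subspaces, $\theta(\mathcal A,\mathcal B)$ is the largest distance from a unit vector of $\mathcal A$ to $\mathcal B$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the sample, its size or the radius $h$. We write "whp" for "with probability tending to one".

## 2. ALIGNMENT ALGORITHM WITH SURPLUS DIMENSIONS

Let $\Omega\subset\mathbb R^p$ be a bounded connected open set with smooth boundary. Let $f:\bar\Omega\to\mathbb R^m$ be a smooth embedding with $Df^TDf=I$. The pairs $(\tau_j,x_j)$, $1\le j\le N$, are independent and identically distributed. The density $\rho$ of $\tau_j$ is smooth and positive on $\bar\Omega$, and $|x_j-f(\tau_j)|\le\sigma$. Put $T=[\tau_1,\dots,\tau_N]$ and $\mathcal T=\operatorname{span}[e,T^T]$.

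**Algorithm 2.1** (LTSA with dimension $d$ and radius $h$)

1. For each $i$, let $I_i=\{j:|x_j-x_i|\le h\}$ and $k_i=|I_i|$.
2. Compute the first $d$ right singular vectors $b_1,\dots,b_d$ of the centered matrix of the points $x_j$, $j\in I_i$.
3. Let $Q_i$ be the orthogonal projection onto $\operatorname{span}\{e,b_1,\dots,b_d\}^\perp$. Form $\Psi=\sum_iE_iQ_iE_i^T$, where $E_i^T$ selects the entries in $I_i$.
4. Return the eigenvectors of $\Psi$ for its $d+1$ smallest eigenvalues.

Set $k=Nh^p$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Psi/k$, and let $\mathcal S_n$ be the span of the first $n$ eigenvectors.

**Definition 2.1**
The *osculating space* of order $r$ is $O_r(\tau)=\operatorname{span}\{\partial^\alpha f(\tau):1\le|\alpha|\le r\}$. Its dimension is at most $n_r=\binom{p+r}{r}-1$. We call $f$ *$r$-free* if equality holds throughout $\bar\Omega$. Note that $n_1=p$ and $n_2=p(p+3)/2$.

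**Definition 2.2**
Regard $\mathbb R^m$ as a subspace of $\mathbb R^{m+1}$. A property is *generic* if it holds on a set that is open and dense, in the $C^\infty$ topology, among the isometric embeddings of $\bar\Omega$ into Euclidean spaces of arbitrary dimension.

**Theorem 2.1**
Let $\sigma=0$, $k/\log N\to\infty$ and $h\sqrt k\to0$. The last condition says that $k=o(N^{2/(p+2)})$.

(a) Suppose that $d=p$, or that $p<d<\dim O_2(\tau)$ for all $\tau\in\bar\Omega$. Then whp
$$\lambda_{p+1}\lesssim h^6,\qquad \lambda_{p+2}\gtrsim h^4/k,\qquad \theta(\mathcal T,\mathcal S_{p+1})\lesssim h\sqrt k .$$
The hypothesis is generic when $p\le d<p(p+3)/2$.

(b) Suppose that $d\ge p(p+3)/2$. For generic $f$ and every fixed $n$, there is $c>0$ such that $\theta(\mathcal T,\mathcal S_n)\ge c$ whp.

## 3. APPROXIMATE NULL SPACE OF ALIGNMENT MATRIX

In this section and the next we fix $r\ge1$ and assume:

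**(A)** The map $f$ is $r$-free, and either $d=n_r$ or $n_r<d<\dim O_{r+1}(\tau)$ for all $\tau\in\bar\Omega$. Moreover $k/\log N\to\infty$ and $\eta\sqrt k\to0$, where $\eta=h+\sigma/h^{r+1}$.

Let $\mathcal P_r$ be the polynomials of degree at most $r$ in $y\in\mathbb R^p$, and $H$ the forms of degree $r+1$. For $\psi\in\mathcal P_{r+1}$, write $\psi^{\rm top}$ for its part in $H$. Given a smooth function $u$ and a point $\tau$, there are unique $c\in\mathbb R$, $w\in O_r(\tau)$ and $Lu(\tau)\in H$ with
$$u(\tau+y)=c+\langle w,f(\tau+y)\rangle+Lu(\tau)(y)+O(|y|^{r+2}).\tag{1}$$

This defines a differential operator $L$ with smooth coefficients, whose leading part is the full derivative of order $r+1$. By interpolation and Rellich's compactness theorem, $K=\operatorname{null}(L)$ is a finite dimensional space of smooth functions, and
$$\|U\|_{H^{r+1}}\lesssim\|LU\|_{L^2}+\|U\|_{L^2},\qquad \operatorname{dist}_{L^2}(U,K)\lesssim\|LU\|_{L^2}.\tag{2}$$

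Let $g_\tau=Lf(\tau)$, taken componentwise. This is the part orthogonal to $O_r(\tau)$ of the Taylor term of $f$ of degree $r+1$. Its coefficients span a space of dimension $\dim O_{r+1}(\tau)-n_r$.

We next fix a sampling event. Since $k/\log N\to\infty$, Chernoff's bound gives a grid of side $o(h)$ with the following property whp. Every cube inside $\Omega$ contains $1+o(1)$ times its expected number of samples, and no cube contains more than a constant multiple of that number. We work on this event. It has two consequences, uniform in $z\in\bar\Omega$, for each fixed $t>0$.

* **(S1)** The ball $B(z,th)$ contains $\asymp k$ samples. The root mean square over them of a polynomial of bounded degree in $y=(\tau-z)/h$ is comparable to its norm.
* **(S2)** Averages over these samples of bounded Lipschitz functions of $y$ equal the corresponding uniform averages up to $o(1)$.

Both apply to $I_i$, which lies between the balls of radii $(1\pm C\eta)h$ about $\tau_i$.

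On $I_i$ we use the variable $y_j=(\tau_j-\tau_i)/h$. The inner product $\langle\cdot,\cdot\rangle_i$ and the norm $|\cdot|_i$ are defined by averaging over $I_i$. Averaging also defines a moment functional
$$\mu_i\in\mathcal M:=\{\mu\in\mathcal P_{2r+2}^*:\mu(1)=1\}.$$
A tilde on a polynomial means that its $\mu_i$-orthogonal projection on $\mathcal P_r$ has been subtracted. Write $g=g_{\tau_i}$, and write the local singular value decomposition as $x-\bar x=\sum_ls_la_lb_l$, with $|a_l|=|b_l|_i=1$.

**Lemma 3.1**
The following hold uniformly in $i$.

(a) The space $\operatorname{span}\{e,b_1,\dots,b_{n_r}\}$ makes an angle $O(h)$ with $\mathcal P_r$, and
$$R:=\sum_{l>n_r}s_la_lb_l=h^{r+1}(\tilde g+O(\eta)).$$
If $d>n_r$, then $s_{d+1}\asymp h^{r+1}$.

(b) For smooth $u$, we have $Q_iu=h^{r+1}(Q_iLu(\tau_i)+O(\eta))$.

(c) If $w\in\operatorname{span}\{a_1,\dots,a_d\}$, then
$$|w|\lesssim\sum_{1\le|\alpha|\le r+1}|\langle w,\partial^\alpha f(\tau_i)\rangle|,\qquad |Q_i\langle w,g\rangle|_i\lesssim\eta|w|.$$
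If also $d=n_r$, then $|\langle w,g\rangle|\lesssim\eta|w|$.

**Proof:** (a) By Taylor's formula and (S1), $|\langle w,x-\bar x\rangle|_i$ is comparable to
$$\sum_{1\le|\alpha|\le r+1}h^{|\alpha|}|\langle w,\partial^\alpha f(\tau_i)\rangle|$$
up to an error $O(\eta h^{r+1}|w|)$. Testing on $O_r$ and $O_r^\perp$ gives $s_{n_r}\gtrsim h^r$, and $s_l\lesssim h^{r+1}$ for $l>n_r$. The same comparison shows that a unit vector orthogonal to $W=\operatorname{span}\{a_1,\dots,a_{n_r}\}$ has component $O(h)$ in $O_r$. Hence $W$ and $O_r$ make an angle $O(h)$, and
$$|\langle w,R\rangle|_i\lesssim h^{r+2}|w|\qquad(w\in O_r).\tag{3}$$

Every $\psi\in\mathcal P_r$ equals $c+\langle w,x\rangle+O(h|\psi|)$ with $w\in O_r$ and $|w|\lesssim h^{-r}|\psi|$. With (3), this gives the first assertion.

The component of $x$ in $O_r^\perp$ is a constant plus $h^{r+1}(g+O(\eta))$. Also, $R$ arises from $x$ by removing its projection on $\operatorname{span}\{e,b_1,\dots,b_{n_r}\}$. With (3), this gives the formula for $R$. The estimate of $s_{d+1}$ follows from the rank of $g$ and the compactness of $\bar\Omega$.

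(b) Apply $Q_i$ to (1), and use $|Q_i\langle w,x\rangle|_i\le|\langle w,R\rangle|_i$ and (3). This step uses no upper bound on $d$.

(c) The component of $w$ in $W$ is at most its component in $O_r$ plus $O(h|w|)$. The remaining component is at most $|\langle w,R\rangle|_i/s_d\lesssim|\langle w,g\rangle|+\eta|w|$. This proves the first bound. The others follow from (a), because $Q_i\langle w,R\rangle=0$, and $\langle w,R\rangle=0$ when $d=n_r$. ∎

Suppose now that $d>n_r$. We examine the first discarded singular vector. Put $t=s_{d+1}/h^{r+1}\asymp1$ and
$$b=\langle a_{d+1},\tilde g\rangle/t\in\mathcal P_{r+1},\qquad \beta_i(A)=\mu_i(bA)\quad(A\in H).$$
Off the sampling event, set $\beta_i=0$ whenever this is undefined. Lemma 3.1(a) gives $b=b_{d+1}+O(\eta)$ and $\beta_i(g)=ta_{d+1}+O(\eta)$. Define $G_\tau:H^*\to H$ by $G_\tau\beta=\langle\beta(g_\tau),g_\tau\rangle$. Then $|b|\asymp1$, and
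$$t^2b^{\rm top}=G_{\tau_i}\beta_i+O(\eta),\qquad \mu_i(b\psi)=\beta_i(\psi^{\rm top})\quad(\psi\in\mathcal P_{r+1}),\tag{4}$$
$$|\beta_i(\langle w,g\rangle)|\lesssim\eta|w|\qquad(w\in\operatorname{span}\{a_1,\dots,a_d\}).\tag{5}$$

The next lemma is the main step. It shows that $\beta_i$ can nearly annihilate a given form only if the sample moments are close to a hypersurface.

**Lemma 3.2**
For $\tau\in\bar\Omega$ and a unit form $A\in H$, there is a set $Z(\tau,A)\subset\mathcal M$ with the following properties. It lies in the zero set of a nonzero polynomial on $\mathcal M$ whose degree is bounded in terms of $p$ and $r$. Moreover,
$$\operatorname{dist}(\mu_i,Z(\tau_i,A))\lesssim|\beta_i(A)|+\eta$$
whenever the right side is sufficiently small.

**Proof:** Let $\hat Z$ be the set of $\mu\in\mathcal P_{2r+2}^*$ for which there are $b'\in\mathcal P_{r+1}\setminus\{0\}$, $\beta\in H^*$ and $\vartheta>0$ with
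$$\beta(A)=0,\qquad \vartheta\, b'^{\,\rm top}=G_\tau\beta,\qquad \mu(b'\psi)=\beta(\psi^{\rm top})\quad(\psi\in\mathcal P_{r+1}).\tag{6}$$
Put $Z(\tau,A)=\hat Z\cap\mathcal M$.

Solutions of the first two equations are parametrized by $\beta\in A^\perp$, by $\vartheta$, and by the part of $b'$ in $\mathcal P_r$. After normalizing $|b'|=1$, they form a semialgebraic set of dimension $\dim\mathcal P_{r+1}-1$. Multiplication by a nonzero polynomial is injective, so the third equation imposes $\dim\mathcal P_{r+1}$ independent conditions on $\mu$. Thus $\hat Z$ has positive codimension. It is a cone, so $Z(\tau,A)$ has empty interior in $\mathcal M$.

By quantifier elimination [3], membership in $Z(\tau,A)$ is decided by the signs of a fixed finite list of polynomials in $(G_\tau,A,\mu)$. Since the interior is empty, the product of those that do not vanish identically on $\mathcal M$ vanishes on $Z(\tau,A)$.

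Now let $\delta=|\beta_i(A)|+\eta$. Change $\beta_i$ by $O(\delta)$ to obtain $\beta$ with $\beta(A)=0$. Replace the top part of $b$ by $G_{\tau_i}\beta/t^2$ to obtain $b'$. By (4), $b'=b+O(\delta)$, and $\mu_i$ satisfies the third equation of (6) up to $O(\delta)$.

Since $|b'|\asymp1$, multiplication by $b'$ is uniformly bounded below, by compactness. Its adjoint therefore has a bounded right inverse. So a change of $O(\delta)$ in $\mu_i$ makes (6) exact. Rescaling to $\mu(1)=1$ completes the proof. ∎

Let $J=\dim H$, and take a grid of side $C_0h$, where $C_0$ is a large constant. Call a cube inside $\Omega$ *good* if it contains at least $ck$ disjoint $J$-tuples of samples, each satisfying
$$|A|\le C\sqrt k\sum_{i\in\text{tuple}}|\beta_i(A)|\qquad\text{for all }A\in H.\tag{7}$$

**Lemma 3.3**
Let $d>n_r$. For suitable $c$ and $C$, whp the good cubes cover a fixed fraction of every ball $B(z,h\sqrt k)$ with $z\in\bar\Omega$.

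**Proof:** We use two known results.

* Prokhorov's theorem (see [2]): normalized sums of bounded i.i.d. random vectors converge to the Gaussian law in total variation if some partial sum has a density.
* Wongkew's theorem [11]: within any unit ball, the $\delta$-neighborhood of the zero set of a nonzero polynomial has volume at most $C\delta$, where $C$ depends only on the degree and the dimension. Summing over balls gives the same bound for Gaussian measure.

Place $J$ balls of radius $h/4$ in each cube inside $\Omega$, with any two balls at least $2h$ apart. Mark each sample independently with probability $\min\rho/\rho(\tau_j)$, so that marked samples are uniformly distributed. For a constant $c_1>0$, whp each ball has between $2c_1k$ and $4c_1k$ marked samples. Call the first $\lfloor c_1k\rfloor$ of them *centers* and the others *free*.

Condition on which indices are marked in which ball, and on all data of the samples that are not free. The free samples are then independent, and their $\tau_j$ are uniform in their balls. For a center $i$, the set $I_i$ is determined, since it contains all free samples of its own ball and no other free samples. Hence the data of neighborhoods centered in different balls are independent. We may assume that $k_i\asymp k$ for all centers.

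Up to a fixed term, $k_i\mu_i$ is a sum of $\asymp k$ moment vectors of uniform points in a ball, which is a fixed ball after a bounded translation of $y$. A sum of $\dim\mathcal M$ such vectors has a density on its affine hull. Indeed, it is a polynomial function of the points, and its differential is onto somewhere because nonconstant polynomials have nonzero gradient.

Thus $\sqrt k\,\mu_i$ is within $o(1)$ in total variation of a Gaussian vector with covariance $\asymp I$. Uniformly in $A$,
$$\mathbb P\{\operatorname{dist}(\mu_i,Z(\tau_i,A))\le\delta/\sqrt k\}\le C\delta+o(1).\tag{8}$$

Group the centers of a cube into tuples with one center from each ball. As in the distance method for random matrices [8], choose for each $i$ in a tuple a unit form $A_i$ annihilated by the other $J-1$ functionals. It is independent of $\mu_i$. Fix $\delta$ so small that, with probability at least $3/4$, none of the $J$ events in (8), with $A=A_i$, occurs.

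In that case Lemma 3.2 and $\eta=o(k^{-1/2})$ give $|\beta_i(A_i)|\gtrsim k^{-1/2}$. The identity $A=\sum_i\beta_i(A)A_i/\beta_i(A_i)$ then gives (7).

By Markov's inequality, with probability at least $1/2$ half of the tuples in a cube avoid these events. This happens independently for different cubes. The inequality $n_r<d<n_{r+1}$ forces $p\ge2$, so $\Omega\cap B(z,h\sqrt k/2)$ contains $\gtrsim k^{p/2}\gg\log N$ cubes. Hoeffding's inequality and a union bound over an $h$-net finish the proof. ∎

**Lemma 3.4**
Let $v\in\mathbb R^N$. For each $i$, let $\pi_i$ be a polynomial of degree at most $r+1$ such that $v-\pi_i$ has root mean square at most $h^{r+1}\varepsilon_i$ over the samples in $B(\tau_i,h/2)$. Fix $C_1$. There are a smooth function $U$ and numbers $\bar\varepsilon_i\ge\varepsilon_i$, with $\|\bar\varepsilon\|\lesssim\|\varepsilon\|$, such that
$$|\partial^\alpha(U-\pi_i)|\lesssim h^{r+1-|\alpha|}\bar\varepsilon_i\quad\text{on }\Omega\cap B(\tau_i,C_1h),\qquad|\alpha|\le r+2.\tag{9}$$
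Moreover $\|v-U\|\lesssim h^{r+1}\|\varepsilon\|$. For smooth $u$, the norms $\|v-u\|$ and $\|U-u\|_{L^2}$ are comparable up to an error $O(h^{r+1}(\|\varepsilon\|+\|u\|_{C^{r+1}}))$.

**Proof:** Take a maximal $h/20$-separated set of points $z$ in $\bar\Omega$. Take a partition of unity $\chi_z$ supported in the balls $B(z,h/10)$, with $|\partial^\alpha\chi_z|\lesssim h^{-|\alpha|}$. Among the $\asymp k$ samples in $B(z,h/20)$, let $i(z)$ have the smallest $\varepsilon_i$. Set $U=\sum_z\chi_z\pi_{i(z)}$.

If $|\tau_i-\tau_{i'}|\le h/4$, then (S1) shows that $\pi_i-\pi_{i'}$, as a polynomial in $y$, has norm $\lesssim h^{r+1}(\varepsilon_i+\varepsilon_{i'})$. Samples at distance $O(h)$ are linked by a bounded chain of such steps through the indices $i(z)$. Hence (9) holds with
$$\bar\varepsilon_i=\varepsilon_i+\sum_{|z-\tau_i|\le Ch}\varepsilon_{i(z)}.$$
Minimality gives $\|\bar\varepsilon\|\lesssim\|\varepsilon\|$, and the bound on $\|v-U\|$ follows by summation. For the last assertion, apply (S1) on each ball to $\pi_i$ minus a Taylor polynomial of $u$, and sum. ∎

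Define
$$\mathcal E(v,v')=\frac{v^T\Psi v'}{Nkh^{2r+2}}=\frac1{Nh^{2r+2}}\sum_i\frac{k_i}k\langle Q_iv,Q_iv'\rangle_i .$$

**Theorem 3.1**
Assume (A). Put $\kappa=1$ if $d=n_r$, and $\kappa=k$ otherwise. Then whp every $v\in\mathbb R^N$ satisfies
$$\min_{u\in K}\|v-u\|\lesssim\sqrt\kappa\,\big(\mathcal E(v,v)^{1/2}+\eta\|v\|\big).\tag{10}$$
Consequently, with $n=\dim K$,
$$\lambda_n\lesssim\eta^2h^{2r+2},\qquad\lambda_{n+1}\gtrsim h^{2r+2}/\kappa,\qquad\theta(K,\mathcal S_n)\lesssim\eta\sqrt\kappa .$$

**Proof:** Let $D=\mathcal E(v,v)^{1/2}$. On $I_i$ write $(I-Q_i)v=c_i+\langle w_i,x\rangle$, with $w_i\in\operatorname{span}\{a_1,\dots,a_d\}$. Let $\pi_i$ be the Taylor polynomial of degree $r+1$ of $c_i+\langle w_i,f\rangle$ at $\tau_i$. Lemma 3.4 applies with
$$\varepsilon_i=C\big(h^{-r-1}|Q_iv|_i+\eta|w_i|\big).$$

By Lemma 3.1(c) and (9), we have $|w_i|\lesssim\bar\varepsilon_i+\sum_{|\alpha|\le r+1}|\partial^\alpha U|$ throughout $\Omega\cap B(\tau_i,h)$. Averaging, and absorbing the term $\eta\|w\|$, we obtain
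$$\|w\|\lesssim D+\|U\|_{H^{r+1}},\qquad \|\bar\varepsilon\|+\eta\|w\|\lesssim D':=D+\eta\|U\|_{H^{r+1}}.$$
The operator $L$ annihilates constants, and $L\pi_i(\tau_i)=\langle w_i,g_{\tau_i}\rangle$. Thus on $\Omega\cap B(\tau_i,C_1h)$,
$$LU=\langle w_i,g_{\tau_i}\rangle+O(\bar\varepsilon_i+h|w_i|),\qquad h|\nabla LU|\lesssim\bar\varepsilon_i+h|w_i|.\tag{11}$$

If $d=n_r$, Lemma 3.1(c) now gives $\|LU\|_{L^2}\lesssim D'$.

If $d>n_r$, then (5), (7) and (11) give
$$|LU|^2\lesssim k\sum_{i\in\text{tuple}}(\bar\varepsilon_i+\eta|w_i|)^2$$
on a good cube. Average over its $ck$ tuples and integrate. For the union $\mathcal G$ of the good cubes, this yields $\|LU\|_{L^2(\mathcal G)}\lesssim\sqrt k\,D'$. Extend $LU$ boundedly to $H^1(\mathbb R^p)$, and use Poincaré's inequality on balls of radius $h\sqrt k$. Lemma 3.3 and (11) give
$$\|LU\|_{L^2}\lesssim\|LU\|_{L^2(\mathcal G)}+h\sqrt k\,\|LU\|_{H^1}\lesssim\sqrt k\,D'.$$

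In both cases $\|LU\|_{L^2}\lesssim\sqrt\kappa\,D'$. Insert this in (2), use $\|U\|_{L^2}\lesssim\|v\|+h^{r+1}D'$, and absorb the terms containing $\eta\sqrt\kappa=o(1)$. We find
$$\|w\|+\|U\|_{H^{r+1}}\lesssim\sqrt\kappa\,D+\|v\|,\qquad \|\bar\varepsilon\|+D'\lesssim D+\eta\|v\|.\tag{12}$$
Now (10) follows from (2) and Lemma 3.4, with $u$ the $L^2$ projection of $U$ on $K$.

Lemma 3.1(b), applied on $K$, bounds $\lambda_n$. Applying (10) to a vector of $\mathcal S_{n+1}$ orthogonal to $K$ bounds $\lambda_{n+1}$. Applying it on $\mathcal S_n$ bounds the angle, since the two spaces have equal dimension. ∎

For $r=1$, the second derivatives of an isometry are normal to the manifold. So $Lu$ is half the Hessian form of $u$, and $K=\mathcal T$. This proves the estimates in Theorem 2.1(a). With noise, the angle is $O(\sqrt k\,(h+\sigma/h^2))$.

## 4. FAILURE AT AND ABOVE THE THRESHOLD

To exclude the coordinates from every $\mathcal S_n$, we show that they violate a natural boundary condition. An obstruction of this kind was noted for graph Laplacians in [10]. The difficulty here is that (12) allows the derivatives of a low eigenvector to be as large as $\sqrt k$. This exactly offsets the size of the fluctuations of $Q_i$.

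Let $\mu_0$ be the uniform probability measure on the unit ball, whose volume we denote by $\omega$. For $\mu$ near $\mu_0$, define on $H$
$$(A,A')_\mu=\mu(\tilde A\tilde A'),\qquad C_{\tau,\mu}A=\langle(g_\tau,A)_\mu,g_\tau\rangle,$$
with tildes taken relative to $\mu$. The operator $C_{\tau,\mu}$ is self-adjoint for this inner product. We omit $\mu$ when it equals $\mu_0$.

Let $q=d-n_r$. Call $\tau$ *separated* if $q=0$, or if the $q$-th and $(q+1)$-st largest eigenvalues of $C_\tau$ differ. Near such a point, the orthogonal projection $\Pi_{\tau,\mu}$ that removes the top $q$ eigenvectors is smooth in $(\tau,\mu)$.

Suppose that $\tau_i$ lies in a compact set of separated points and is at least $2h$ from $\partial\Omega$. Then $\mu_i=\mu_0+o(1)$ and $k_i/k=\omega\rho(\tau_i)+o(1)$. Lemma 3.1(a) and perturbation of singular subspaces give
$$Q_iA=(\Pi_{\tau_i,\mu_i}A)^\sim+O(\eta|A|)\qquad(A\in H).\tag{13}$$
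Let $\varphi\in C^\infty(\bar\Omega)$ be supported in the separated points. By Lemma 3.1(b), for smooth $u$,
$$\mathcal E(u,\varphi)\longrightarrow\omega\int_\Omega(\Pi_\tau Lu,L\varphi)\,\rho^2\,d\tau\quad\text{in probability}.\tag{14}$$

**Lemma 4.1**
For such $\varphi$ and any $M,\delta>0$, there is $C_\delta$ such that whp
$$|\mathcal E(v,\varphi)|\le\delta+C_\delta\|v\|\qquad\text{for all $v$ with }\mathcal E(v,v)+\|v\|^2\le M.$$

**Proof:** Take $w_i,\pi_i,U$ from the proof of Theorem 3.1, and let $F=LU$. By (11), (12) and Lemma 3.4,
$$\|\bar\varepsilon\|+h\|\nabla F\|_{L^2}\lesssim1,\qquad\|w\|+\|F\|+\|F\|_{L^2}\lesssim\sqrt k,\qquad\|U\|_{L^2}\lesssim\|v\|+o(1).$$
All error terms below are uniform in $v$.

*Step 1: reduction to a sum involving $F$.* Choose $\chi\in C_c^\infty(\Omega)$, with values in $[0,1]$ and equal to one outside a set of small measure. Put $A=\omega\rho\chi L\varphi$. By Lemma 3.1(b) and the Cauchy–Schwarz inequality, $\mathcal E(v,\varphi)$ is within $\delta/2$ of
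$$S=\frac1{Nh^{r+1}}\sum_i\langle Q_iv,Q_iA(\tau_i)\rangle_i .$$

Let $\zeta_\tau=(\Pi_\tau A(\tau))^\sim$, with the tilde relative to $\mu_0$. At a cost $o(1)$ we may replace $Q_iv$ by $v-\pi_i$, and $Q_iA(\tau_i)$ by $\zeta_{\tau_i}$. Let $U_\tau$ be the Taylor polynomial of $U$ of degree $r+1$ at $\tau$, and split
$$v-\pi_i=(v-U)+(U-U_{\tau_i})+(U_{\tau_i}-\pi_i).$$

In the first term, interchange the sums. The weight of $(v-U)_j$ is $\sum_{i\in I_j}k_i^{-1}\zeta_{\tau_i}((\tau_j-\tau_i)/h)$. By (S2), this equals $\mu_0(\zeta_{\tau_j})+o(1)=o(1)$. Since $\|v-U\|\lesssim h^{r+1}$, the term contributes $o(1)$.

For the second term put
$$\Theta(\tau)=h^{-r-1}\int(U-U_\tau)(\tau+hy)\,\zeta_\tau(y)\,d\mu_0(y).$$
This is unchanged when $U$ is replaced by $U-\pi_i$. So (9) gives $|\Theta|+h|\nabla\Theta|\lesssim\bar\varepsilon_i$ on $B(\tau_i,h)$. On the sampling event, the contribution is therefore
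$$N^{-1}\sum_i\Theta(\tau_i)+o(1)=\int\Theta\rho\,d\tau+o(1).$$
The integral form of Taylor's remainder expresses $\Theta$ through translates of the derivatives of $U$ of order $r+1$. The coefficients are smooth, compactly supported and independent of $h$. Integration by parts gives $|\int\Theta\rho|\lesssim\|U\|_{L^2}$.

In the third term, $h^{-r-1}(U_{\tau_i}-\pi_i)$ is a polynomial in $y$ of norm $O(\bar\varepsilon_i)$. By (9), its top part is $F(\tau_i)-\langle w_i,g_{\tau_i}\rangle+O(h\bar\varepsilon_i)$. Replace $\zeta_{\tau_i}$ by $Q_iA(\tau_i)$ again. By Lemma 3.1(a) and (c), the lower part and the term $\langle w_i,g_{\tau_i}\rangle$ contribute $O(h+\eta\sqrt k)=o(1)$. By (13), what remains is
$$S'=N^{-1}\sum_i\Lambda(\tau_i,\mu_i)[F(\tau_i)],\qquad\Lambda(\tau,\mu)=(\Pi_{\tau,\mu}A(\tau),\,\cdot\,)_\mu\in H^*,$$
up to $o(1)$.

*Step 2: linearization.* Let $m_i$ be $k^{-1}$ times the sum of the moment vectors of $y_j$ over $j\in I_i\setminus\{i\}$. Its mean given $(\tau_i,x_i)$ is $\bar m_i=\omega\rho(\tau_i)\mu_0+O(\eta+1/k)$, and $\mathbb E|m_i-\bar m_i|^4\lesssim k^{-2}$. Since $\Lambda$ is smooth, there are bounded linear maps $\Lambda'(\tau)$ with
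$$\Lambda(\tau_i,\mu_i)=\Lambda(\tau_i,\mu_0)+\Lambda'(\tau_i)(m_i-\bar m_i)+O(\eta+k^{-1}+|m_i-\bar m_i|^2).$$
As $\|F\|\lesssim\sqrt k$, the remainder contributes $o(1)$ in probability.

Define the centered random measure
$$\Gamma=N^{-1}\sum_i\big[\Lambda(\tau_i,\mu_0)+\Lambda'(\tau_i)(m_i-\bar m_i)\big]\delta_{\tau_i}-\Lambda(\tau,\mu_0)\rho\,d\tau .$$
Integration by parts gives $|\int\Lambda(\tau,\mu_0)[LU]\rho\,d\tau|\lesssim\|U\|_{L^2}$. It remains to show that $\int F\,d\Gamma\to0$ in probability.

For a cube $\Delta$, we claim that
$$\mathbb E|\Gamma(\Delta)|^2\lesssim|\Delta|/N.\tag{15}$$
This is clear for the part without $\Lambda'$. The other part has the form $(Nk)^{-1}\sum_{i\ne j}Y_{ij}$, where $Y_{ij}$ depends on samples $i$ and $j$, and
$$\mathbb E[Y_{ij}\mid i]=0,\qquad\mathbb E|Y_{ij}|^2\lesssim h^p|\Delta|,\qquad|\mathbb E[Y_{ij}\mid j]|\lesssim|\Delta\cap B(\tau_j,2h)|+h^p|\Delta|.$$
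Expanding the square bounds its variance by $C(Nk)^{-2}(N^2h^p+N^3h^{2p})|\Delta|$. This proves (15).

*Step 3: averaging at two scales.* Let $F_t$ be the average of $F$, and $\Gamma_t$ the average density of $\Gamma$, on the cubes of a grid of side $th$. By (15), $\mathbb E\|\Gamma_t\|_{L^2}^2\lesssim t^{-p}/k$. For a fixed large integer $\ell$ and nested grids,
$$\int F\,d\Gamma=\int(F-F_{1/\ell})\,d\Gamma+\int(F_{1/\ell}-F_\ell)\,\Gamma_{1/\ell}\,d\tau+\int F_\ell\,\Gamma_\ell\,d\tau .$$
The first integral is $O(1/\ell)$ by (11). By Poincaré's inequality, the second is at most $C\ell\|\Gamma_{1/\ell}\|_{L^2}$, which tends to zero in probability. The third is at most $C\sqrt k\,\|\Gamma_\ell\|_{L^2}$, which has mean $O(\ell^{-p/2})$. Let $N\to\infty$ and then $\ell\to\infty$. ∎

For $\xi\in\mathbb R^p$, write $Y_\xi=(\xi\cdot y)^{r+1}$. These forms span $H$.

**Theorem 4.1**
Assume (A). Let $z\in\partial\Omega$ be separated, with inner normal $\nu$, and let $u$ be smooth with
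$$(\Pi_zLu(z),Y_\nu)\ne0.\tag{16}$$
For every fixed $n$ there is $c>0$ such that whp $\min_{v\in\mathcal S_n}\|u-v\|\ge c$.

**Proof:** Lemma 3.1(b), applied on any $n$-dimensional space of smooth functions, gives $\lambda_n\le C_nh^{2r+2}$. Let $v$ be the projection of $u$ on $\mathcal S_n$. Then $\mathcal E(u-v,u-v)$ is bounded, and $|\mathcal E(v,\varphi)|\le C_n\|u\|\|\varphi\|$ for all $\varphi$.

Let $\chi\ge0$ be a cutoff with small support near $z$ and $\chi(z)=1$. Let $\phi\in C_c^\infty[0,\infty)$ satisfy $\phi^{(r)}(0)=1$. Put
$$\varphi_t=t^r\chi\,\phi(\operatorname{dist}(\tau,\partial\Omega)/t).$$
As $t\to0$, we have $\varphi_t\to0$ uniformly. The right side of (14), however, tends to
$$-\frac{\omega}{(r+1)!}\int_{\partial\Omega}\chi\rho^2\,(\Pi_\tau Lu,Y_{\nu(\tau)})\ne0 .$$

Fix a small $t$. For some $\delta>0$, we then have $|\mathcal E(u-v,\varphi_t)|\ge2\delta$ whp. Lemma 4.1 gives $\|u-v\|\ge\delta/C_\delta$. ∎

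**Lemma 4.2**
For every $r\ge1$, a generic $f$ is $(r+1)$-free. If $r\ge2$ and $n_r\le d<n_{r+1}$, there is $z\in\partial\Omega$ such that, for generic $f$, the point $z$ is separated and (16) holds for the first coordinate $u=\tau^{(1)}$.

**Proof:** The conditions are open, so we prove density. Let $\Xi$ be a finite disjoint union of orthonormal bases of $\mathbb R^p$ on which no nonzero form of degree at most $2r+2$ vanishes identically. For any unit speed curves $\gamma_\xi$, the map
$$\Phi(\tau)=(p/|\Xi|)^{1/2}\big(\gamma_\xi(\xi\cdot\tau)\big)_{\xi\in\Xi}$$
is an isometric immersion of $\mathbb R^p$.

First take every $\gamma_\xi$ to be a curve $\gamma$ in $\mathbb R^{r+1}$ with constant positive Frenet curvatures. Then $\Phi$ is $(r+1)$-free. Indeed, a relation $\sum_{a=1}^{r+1}\psi_a(\partial)\Phi=0$, with $\psi_a$ a form of degree $a$, forces $\psi_a(\xi)=0$ for all $a$ and $\xi$. The isometric embeddings
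$$f_t=(\sqrt{1-t}\,f,\sqrt t\,\Phi),\qquad 0<t<1,\tag{17}$$
are therefore $(r+1)$-free, and they tend to $f$ as $t\to0$. This proves the first assertion.

Now let $r\ge2$. We may add to $\gamma_\xi^{(r+1)}(0)$ any vector $a\perp\gamma_\xi'(0)$, possibly in a new ambient direction, without changing the lower derivatives. To do so, add $s^ra/r!$ times a cutoff to $\gamma_\xi'(s)$ and normalize. We use this freedom twice.

First we arrange that $A=Lu(0)$, computed for $\Phi$, is nonzero. Write the vector in (1) as $w=\sum_{a=1}^r\psi_a(\partial)\Phi(0)$. If $\psi_a\ne0$ for some $a\ge2$, then some block of $w$ is not parallel to $\gamma'(0)$. Modifying that curve changes $A$ by any desired multiple of $Y_\xi$. Otherwise $w=\partial_1\Phi(0)$, and $\langle w,\partial_1^3\Phi\rangle=-|\partial_1^2\Phi|^2\ne0$. By (1), this forces $r=2$ and $A\ne0$.

Second, modifications in new, mutually orthogonal directions preserve $A$. They add $\sum_\xi t_\xi(Y_\xi,\cdot)Y_\xi$ to $C_0$, with arbitrary $t_\xi\ge0$. Choose $\xi_1,\dots,\xi_J\in\Xi$ successively, subject to two conditions:

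* $Y_{\xi_l}$ is not orthogonal to the component of $A$ perpendicular to $Y_{\xi_1},\dots,Y_{\xi_{l-1}}$;
* if $l<J$, then $Y_{\xi_l}\notin\operatorname{span}\{A,Y_{\xi_1},\dots,Y_{\xi_{l-1}}\}$.

Each condition holds off the zeros of a nonzero form of degree $r+1$, so the choice is possible. Then $A$ has a nonzero component along every Gram–Schmidt vector of this sequence. For $t_{\xi_1}\gg\dots\gg t_{\xi_J}\gg1$, the operator $C_0$ has simple spectrum, and its eigenvectors $c_l$ are close to these vectors. Hence $(A,c_l)\ne0$ for all $l$.

It follows that, for every nonempty $S\subset\{1,\dots,J\}$,
$$\sum_{l\in S}(A,c_l)(c_l,Y_\nu)\tag{18}$$
is a nonzero form in $\nu$. Choose a unit vector $\nu$ at which none of these forms vanishes. Let $z$ minimize $\nu\cdot\tau$ on $\bar\Omega$, so that $\nu$ is the inner normal at $z$.

Finally, let $f$ be $(r+1)$-free, and use the modified $\Phi(\cdot-z)$ in (17). At $z$, the operator $C_z$ and the form $Lu$ are analytic in $t\in[0,1]$, because the Gram matrix of the derivatives of $f_t$ is affine in $t$. By Rellich's theorem [5], an analytic self-adjoint family has analytic eigenvalues and orthonormal eigenvectors. The eigenvalue differences and the sums (18) are nonzero at $t=1$, and hence for all small $t>0$. One of these sums is the left side of (16). ∎

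For $d\ge n_2$, choose $r\ge2$ with $n_r\le d<n_{r+1}$. An $(r+1)$-free embedding satisfies (A). Thus Theorem 4.1 and Lemma 4.2 prove Theorem 2.1(b). The case $r=1$ of Lemma 4.2 gives the genericity in Theorem 2.1(a).

## 5. ALIGNMENT OF MANIFOLDS WITH BRANCHES

We turn to a curved version of the setting of [14]. Let the *body* $\Omega_0\subset\mathbb R^d$ be a domain as in Section 2. Let finitely many *branches* $\Omega_l$ be such domains in affine subspaces of dimensions $1\le p_l<d$, with disjoint closures. Each branch meets both $\Omega_0$ and the complement of $\bar\Omega_0$. Each branch and its boundary are transversal to $\partial\Omega_0$. Let $f$ be a smooth isometric embedding of a neighborhood in $\mathbb R^d$ of the closure of the union.

Draw $N_l\asymp kh^{-p_l}$ independent noise-free samples from a smooth positive density on each $\Omega_l$, where $p_0=d$. All neighborhoods then have $\asymp k$ points. Assume that $k/\log(1/h)\to\infty$ and $h\sqrt k\to0$. Algorithm 2.1 is run with dimension $d$ on the pooled, unlabeled sample. In this section, vectors carry the Euclidean norm $|\cdot|$.

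**Theorem 5.1**

(a) Suppose that the restriction of $f$ to each closed branch has $\dim O_2>d$ everywhere. Then whp $\theta(\mathcal T,\mathcal S_{d+1})\lesssim h\sqrt k$. For 2-free $f$, the hypothesis says that $d<p_l(p_l+3)/2$ for all branches.

(b) Suppose that $f$ is 2-free on the body, and 3-free on some branch with $d\ge\binom{p_l+3}{3}-1$. Then whp the restriction to the body samples of every unit vector in $\mathcal S_{d+1}$ is within $O(h)$ of a constant vector.

In particular, for $d\ge3$ a single generic one-dimensional branch makes LTSA collapse the body to a point.

**Proof:** (a) Let $u$ be affine. If a neighborhood is centered in $\Omega_0$, or farther than $2h$ from it, then Lemma 3.1(b) gives $|Q_iu|_i\lesssim h^3|\nabla u|$. The $O(k)$ branch samples in a neighborhood centered in $\Omega_0$ do not affect that lemma.

By transversality, there are $\lesssim\sum_{l\ge1}kh^{1-p_l}\lesssim kh^{2-d}$ other neighborhoods. Each lies within $O(h^2)$ of a tangent $d$-plane of $f$, so there $s_{d+1}\lesssim h^2$ and $|Q_iu|_i\lesssim h^2|\nabla u|$. Since $|u|^2\gtrsim kh^{-d}|\nabla u|^2$, we get $\lambda_{d+1}\lesssim h^6$. It therefore suffices to prove
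$$\operatorname{dist}(v,\mathcal T)\lesssim\sqrt k\,X,\qquad X=h^{-2}(v^T\Psi v/k)^{1/2}+h|v|.\tag{19}$$

On the body, apply the proof of Theorem 3.1 with $r=1$ and $\kappa=1$. It gives an affine $u$ with $|v-u|\lesssim X$ on the body samples. By Lemma 3.1(c), it also gives, for each body sample $i$, an affine $u_i$ with $|v-u_i|_i\le h^2\varepsilon_i$, where $|\varepsilon|\lesssim X$. Applying (S1) to $u_i-u$ and summing shows that $|v-u|\lesssim X$ also on the branch samples inside $\Omega_0$.

Fix a branch, and call its samples *near* if they lie within $2h$ of $\Omega_0$. Every neighborhood centered on the branch has $s_{d+1}\gtrsim h^2$, because this holds for its branch samples alone. So its fit $c+\langle w,x\rangle$ to $v$ has $|w|\lesssim h^{-2}|v|_i$. By Taylor's formula, on its branch samples $v$ is within $C(|Q_iv|_i+h^3|v|_i)$, in root mean square, of a polynomial of degree four.

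By transversality, a near sample is joined to $\Omega_l\cap\Omega_0$ by a path in $\Omega_l$ of length $O(h)$. Among the $\asymp k$ body samples within $h/20$ of the end of this path, let $i'$ have the smallest $\varepsilon_{i'}$. The chain argument of Lemma 3.4, applied to these quartic polynomials, shows that $u_{i'}$ fits $v$ around the near sample. For near samples we may therefore take $\pi_i=u_{i'}$ and $w_i=0$, with errors $\varepsilon_i$ of total norm $\lesssim X$. For the other branch samples, take $\pi_i$ and $w_i$ as in Theorem 3.1.

That proof now applies on the branch, with Lemma 3.3 used for the branch sample alone. A good cube farther than $2h$ from the body has unchanged neighborhoods. On any other good cube, (11) gives $|LU|\lesssim\bar\varepsilon_i$ for $\asymp k$ near samples $i$ at distance $O(h)$, which is stronger than required.

We obtain an affine $u'$ with $|v-u'|\lesssim\sqrt k\,X$ on the branch. Then $|u-u'|\lesssim\sqrt k\,X$ on the branch samples in $\Omega_l\cap\Omega_0$. This is a fixed open part of the branch and $u-u'$ is affine, so the bound holds on the whole branch. This proves (19).

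(b) Take $d+1$ independent smooth functions supported in the branch away from the body. Lemma 3.1(b) with $r=3$ gives $\lambda_{d+1}\lesssim h^8$. Let $v\in\mathcal S_{d+1}$ be a unit vector. By (10) on the body with $r=1$, its restriction is within $O(h)$ of an affine function.

Increasing the dimension in Algorithm 2.1 only decreases each $Q_i$. So we may also apply (10) on the body with dimension $d(d+3)/2$, $r=2$ and $\kappa=1$. The restriction of $v$ is thus within $O(h)$ of the corresponding space $K$.

That space contains no nonconstant affine function. Indeed, for $u=a\cdot\tau$ with $a\ne0$, the vector in (1) is $w=\partial_af$, and
$$Lu(\tau)(a)=-\tfrac16\langle\partial_af,\partial_a^3f\rangle=\tfrac16|\partial_a^2f|^2>0 .$$
The restriction of $v$ is therefore within $O(h)$ of two fixed finite dimensional spaces that meet only in the constants. The assertion follows. ∎

**Remark 5.1**
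The angle in (a) weights all samples equally. For a branch of dimension $d-1$, it also gives relative error $O(\sqrt{hk})$ on the branch itself. For thinner branches, it shows that they do not disturb the body, but it does not show that they are placed accurately.

## 6. EXAMPLES

**Example 6.1** (Curves)
Let $p=1$ and let $f$ be $d$-free, so that $r=d$. The equation $Lu=0$ reads $u^{(d+1)}=\sum_{l=1}^dc_lu^{(l)}$, where $\sum_l c_lf^{(l)}$ is the projection of $f^{(d+1)}$ on $O_d$. By the Frenet equations, the $c_l$ depend only on the first $d-1$ curvatures of $f$.

Hence $K$ is spanned by $1$ and the components of the curve in $\mathbb R^d$ with those curvatures. By Theorem 3.1, LTSA returns that curve, up to an affine map and an error $O(\eta)$. For $d=2$, it removes the torsion and keeps all of the bending.

**Example 6.2** (The gap $h^4/k$ is attained)
Let $f$ map a small disk isometrically into a product of two circles of different radii. Take $d=3$ and $\sigma=0$. Here $\dim O_2=4$, and $C_\tau$ is constant with a simple top eigenvector $A$.

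For the quadratic function $u=A(\tau)$, (13) gives $|Q_iu|_i\lesssim h^2(|\mu_i-\mu_0|+h)$ away from the boundary. The mean square of $\mu_i-\mu_0$ there is $O(1/k)$, and the boundary layer holds a fraction $O(h)$ of the samples. Testing on $\mathcal T+\operatorname{span}\{u\}$ gives $\lambda_4=O(h^4/k+h^5)$ in probability. So the gap in Theorem 2.1(a) has the right order when $k\le1/h$. For $d=2$, the gap has order $h^4$.

**Example 6.3** (A surface with a long branch)
The first experiment in [14] has $d=2$ and one short one-dimensional branch. Consider instead a fixed body and a branch of length $\ell\ge1$ outside it, sampled uniformly with $k$ points per length $h$. Let $f$ be the map $\Phi$ of Lemma 4.2, built from helices.

The image of the branch has constant curvature $\kappa_0>0$. On the branch, with $r=2$, we have $L\varphi=(\varphi'''+\kappa_0^2\varphi')y^3/6$. Test functions $\varphi(s/\ell)$ give $\lambda_3\le Ch^6/\ell^2$ whp, with $C$ independent of $\ell$. The proof of Theorem 5.1(b) then shows that every unit output vector is within $C/\ell+o(1)$ of a constant on the body. A long branch thus collapses the embedding for $d=2$ as well.

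## 7. CONCLUSION

On generic curved data, a surplus dimension in LTSA is harmless exactly as long as some curvature direction is still discarded. Ye and Zhi's observation that randomness in the surplus coordinates protects the null space remains valid in this range. The randomness comes from sampling, and the price is a factor of at most $k$ in the spectral gap. From $d=p(p+3)/2$ on, the coordinates are lost, and a thin branch can also destroy the embedding of the rest of the data.

Our results concern neighborhoods of fixed radius, with $k=o(N^{2/(p+2)})$, and the recovery bound allows noise of size $o(h^2/\sqrt k)$. Larger neighborhoods weaken the fluctuations, while larger noise may strengthen them. Whether the threshold moves in those regimes remains open.
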